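# A Short Proof of Root-n Consistency for Sliced Inverse Regression With Missing Predictors

Claude

*Autonomous unpublished manuscript*

When predictors are missing at random, the central subspace can be estimated by the augmented inverse probability weighted sliced inverse regression estimator (AIPW–SIR) of Li and Lu (2008). Their main theorem gives a doubly robust $\sqrt n$ rate for slices of fixed size, and they obtain it from a central limit theorem. In this article, we prove the rate directly, using three elementary inequalities for an average of within-slice cross products. We keep their conditions on fourth moments and on the inverse regression curve, and we drop their condition on conditional covariances. We also make explicit three requirements that their statement leaves tacit and that cannot be omitted: the parametric working models are regular, the tail condition holds on both sides, and, for the subspace conclusion, the inverse regression curve spans the central subspace. A separate argument recovers asymptotic normality when the working models are differentiable and their estimators are asymptotically linear.

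KEY WORDS: Double robustness; Missing at random; Root-n consistency; Sliced inverse regression; Sufficient dimension reduction.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations $\Gamma^\top X$, chosen so that the response $Y$ is independent of $X$ given $\Gamma^\top X$. The smallest possible column space of $\Gamma$ is the central subspace $S_{Y|X}$, whose dimension we denote by $d$ (Cook 1998). Sliced inverse regression (SIR; Li 1991) estimates this subspace by sorting the sample on $Y$ and comparing the predictors within and between slices.

Li and Lu (2008) adapted SIR to predictors that are missing at random, using the augmented weighting of Robins, Rotnitzky, and Zhao (1994). Their Theorem 1 states that the estimator is $\sqrt n$-consistent when either a model for missingness or a pair of models for conditional moments is correct. Estimators based on imputation were later studied by Zhu, Wang, and Zhu (2012) and Yang and Wang (2019).

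Two features complicate the theorem. Each slice holds a fixed number of subjects, so the slice means do not converge. Moreover, the weighted predictors share fitted parameters, so they are dependent. For complete data, Hsing and Carroll (1992) treated slices of size two through a central limit theorem for conditionally independent summands, and Zhu and Ng (1995) treated general sizes. Li and Lu built on that theory. According to their Remark 1, they reach the rate by establishing asymptotic normality, and their hypotheses include a variation condition on two conditional covariance functions. Their appendix was not available to us, and our comparison rests on this description.

The closest arguments we know concern rank-based estimators of Sobol' indices (Gamboa, Gremaud, Klein, and Lagnoux 2022), which follow an idea of Chatterjee (2021) and average products of neighboring observations. Klein and Rochet (2023) conditioned on the sorting variable, bounded the bias by telescoping, and evaluated the variance term by term, assuming bounded Lipschitz conditional moments. Chhaibi, Gamboa, and Pellegrini (2026) gave a martingale proof of normality for bounded outputs and an atomless sorting variable, with the bias expressed through squared increments of the regression function. Neither result covers fitted parameters or assumes only four moments. We borrow the cross-product viewpoint from this literature. Conditioning on the sorting variable goes back at least to Bhattacharya (1974).

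Our contribution is a proof in which each source of error is removed by one inequality. The fitted parameters are removed by the Cauchy–Schwarz inequality, the noise by a second-moment bound for independent slices, and the bias by the length of a polygonal path. The proof uses no Taylor expansion of the estimator, no covariance calculation, and no central limit theorem. It applies under the conditions of Li and Lu, without their covariance condition and with the three tacit requirements just mentioned. Read with none of these requirements, the printed theorem is false.

Section 2 defines the estimator and states the results. Section 3 shows why the tacit requirements are needed, and Section 4 contains a short discussion. All proofs of the theorems are in the Appendix.

## 2. ROOT-n CONSISTENCY OF AIPW–SIR

### 2.1 Sliced Inverse Regression

Write $m(y)=E(X\mid Y=y)$ and

$$
\Phi_0=E(X)E(X)^\top,\qquad \Phi_1=E\{m(Y)m(Y)^\top\},\qquad \Phi_2=E(XX^\top).
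$$

Then $\Lambda=\Phi_1-\Phi_0$ is the covariance of $m(Y)$, and $\Sigma=\Phi_2-\Phi_0$ is that of $X$. We take $\Sigma$ to be nonsingular. The target of SIR is $S=\mathrm{Span}(\Sigma^{-1}\Lambda)$, of dimension $d_0=\mathrm{rank}(\Lambda)$. The *linearity condition* asks that $E(X\mid\Gamma^\top X)$ be affine in $\Gamma^\top X$, where $\Gamma$ is a basis of $S_{Y|X}$.

Norms are Euclidean for vectors and Frobenius for matrices. An estimated subspace is $\sqrt n$-consistent if its orthogonal projection differs from that of its target by $O_p(n^{-1/2})$.

### 2.2 AIPW–SIR Estimator

Let $X=(X_1^\top,X_2^\top)^\top$, where $X_1$ is always observed, and let $R$ indicate that $X_2$ is observed. Three parametric working models are used: $\pi(\beta)>0$ for $P(R=1\mid Y,X_1)$, $\psi_1(\theta_1)$ for $E(X_2\mid Y,X_1)$, and a symmetric $\psi_2(\theta_2)$ for $E(X_2X_2^\top\mid Y,X_1)$. Put $\eta=(\beta,\theta_1,\theta_2)$ and $\omega=R/\pi(\beta)-1$. The AIPW versions of $X_2$ and $X_2X_2^\top$ are the observable quantities

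$$
Z_2(\eta)=X_2+\omega\,(X_2-\psi_1),\qquad Q_{22}(\eta)=X_2X_2^\top+\omega\,(X_2X_2^\top-\psi_2). \tag{1}
$$

Let $Z(\eta)=(X_1^\top,Z_2(\eta)^\top)^\top$, and let $Q(\eta)$ be $Z(\eta)Z(\eta)^\top$ with its lower right block replaced by $Q_{22}(\eta)$. The fitted parameter $\hat\eta$ has limit $\eta^*$, and we abbreviate $Z=Z(\eta^*)$ and $Q=Q(\eta^*)$. For subject $i$, the values at $\eta^*$ are $z_i,q_i$, and those at $\hat\eta$ are $\hat z_i,\hat q_i$.

Sort $n=cH$ iid subjects by their responses, breaking ties by index. Cut the list into slices $I_1,\dots,I_H$ of fixed size $c\ge2$, and let $\hat C_h$ be the sample covariance of the $\hat z_i$ in $I_h$. With $\bar z=n^{-1}\sum_i\hat z_i$, the estimators are

$$
\hat\Phi_0=\bar z\bar z^\top,\qquad 
\hat\Phi_1=\frac1n\sum_{i=1}^n\hat z_i\hat z_i^\top-\frac1H\sum_{h=1}^H\hat C_h,\qquad 
\hat\Phi_2=\frac1n\sum_{i=1}^n\hat q_i. \tag{2}
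$$

Here $\hat C_h$ has divisor $c-1$, as in the complete-data theory (see Li and Zhu 2007, eq. 2.1). Formula (7) of Li and Lu must be read this way, because the divisor $c$ would give the limit $\Phi_1+E\{\mathrm{Cov}(Z\mid Y)\}/c$.

Set $\hat\Lambda=\hat\Phi_1-\hat\Phi_0$ and $\hat\Sigma=\hat\Phi_2-\hat\Phi_0$. The AIPW–SIR directions solve $\hat\Lambda\hat\gamma_j=\hat\lambda_j\hat\Sigma\hat\gamma_j$, with $\hat\lambda_1\ge\dots\ge\hat\lambda_p$.

Our proof uses another expression for $\hat\Phi_1$. For arrays of vectors $u=(u_i)$ and $v=(v_i)$, define

$$
T_h(u,v)=\frac1{c(c-1)}\sum_{i\ne j\in I_h}u_iv_j^\top,\qquad T(u,v)=\frac1H\sum_{h=1}^HT_h(u,v).
$$

The sample covariance of the $u_i$ in $I_h$ has the two classical forms

$$
\frac1c\sum_{i\in I_h}u_iu_i^\top-T_h(u,u)=\frac1{2c(c-1)}\sum_{i\ne j\in I_h}(u_i-u_j)(u_i-u_j)^\top. \tag{3}
$$

Substituting the first form in (2) cancels all the squares and leaves

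$$
\hat\Phi_1=T(\hat z,\hat z). \tag{4}
$$

Each subject occurs equally often in either position of the pairs averaged by $T$. The Cauchy–Schwarz inequality therefore gives, however the slices were formed,

$$
\|T(u,v)\|\le\|u\|_n\|v\|_n,\qquad\text{where }\ \|u\|_n^2=\frac1n\sum_{i=1}^n\|u_i\|^2. \tag{5}
$$

### 2.3 Asymptotic Properties

We number the conditions as Li and Lu do.

(i) $E\|X\|^4<\infty$ and $E\|Z\|^4<\infty$.

(ii) For each $B>0$, the supremum of $\sum_{i<n}\|m(t_{i+1})-m(t_i)\|$ over $-B\le t_1\le\dots\le t_n\le B$ is $o(n^{1/4})$.

(iii) There are $B_0>0$ and a nondecreasing real function $M$ such that $\|m(s)-m(t)\|\le|M(s)-M(t)|$ whenever $s,t\ge B_0$ or $s,t\le-B_0$. As $t\to\infty$, both $M^4(t)P(Y>t)\to0$ and $M^4(-t)P(Y<-t)\to0$.

(v) At $\eta^*$, either $\pi$ is correct or both $\psi_1$ and $\psi_2$ are correct.

(vi) $R$ is independent of $X_2$ given $(Y,X_1)$.

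Their condition (iv), on the variation of $\mathrm{Cov}(X\mid Y=y)$ and $\mathrm{Cov}(Z\mid Y=y)$, is not used. In (iii), they print the tail requirement for the right side only. They also do not spell out the regularity of the working models, which we take to mean the following.

(vii) $\hat\eta-\eta^*=O_p(n^{-1/2})$ and $E\|Q\|^2<\infty$. For all $\eta$ in a neighborhood of $\eta^*$,

$$
\|Z(\eta)-Z\|\le L_1\|\eta-\eta^*\|,\qquad\|Q(\eta)-Q\|\le L_2\|\eta-\eta^*\|,
$$

where $L_1,L_2$ are functions of one observation with $EL_1^2+EL_2<\infty$.

The rate in (vii) is the usual one for likelihood and least squares fits of smooth, possibly misspecified models (White 1982). The Lipschitz bounds are moment conditions on first derivatives. Condition (vii) does not involve the slices.

**Theorem 1.** *Let $c\ge2$ be fixed, and assume (i)–(iii) and (v)–(vii).*

1. *$\|\hat\Phi_k-\Phi_k\|=O_p(n^{-1/2})$ for $k=0,1,2$.*
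2. *$\mathrm{Span}(\hat\gamma_1,\dots,\hat\gamma_{d_0})$ is $\sqrt n$-consistent for $S$. Under the linearity condition, $S\subseteq S_{Y|X}$. If also $d_0=d$, then $\mathrm{Span}(\hat\gamma_1,\dots,\hat\gamma_d)$ is $\sqrt n$-consistent for $S_{Y|X}$.*

Only $k=1$ is delicate. With $m_i=m(y_i)$, Appendix A.1 passes along the chain

$$
T(\hat z,\hat z)\ \longrightarrow\ T(z,z)\ \longrightarrow\ T(m,m)\ \longrightarrow\ \frac1n\sum_im_im_i^\top.
$$

The last term is an iid average with mean $\Phi_1$. The first link is controlled by (5), the second by the conditional independence of the slices, and the third by (3) and the path length

$$
V_n=\sum_{i=1}^{n-1}\|m(y_{(i+1)})-m(y_{(i)})\|,
$$

where $y_{(1)}\le\dots\le y_{(n)}$ are the sorted responses.

**Remark 1.** Li and Lu assume $d_0=d$ implicitly when they identify $d$ with the number of nonzero eigenvalues. The equality does not follow from linearity. For standard normal $X$ and $Y=(\gamma^\top X)^2$ with $\gamma\neq0$, we have $d=1$ and $\Lambda=0$.

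Theorem 1 does not rely on the next result. We include it to show that the normality noted by Li and Lu also holds without (iv).

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that $Z(\eta)$ and $Q(\eta)$ are differentiable near $\eta^*$. Suppose also that $\hat\eta-\eta^*=n^{-1}\sum_is_i+o_p(n^{-1/2})$, where $s_i$ is a fixed, centered, square-integrable function of observation $i$. Then the matrices $\sqrt n(\hat\Phi_k-\Phi_k)$, $k=0,1,2$, have a joint centered normal limit, possibly singular.*

### 2.4 The Marginal Version

Li and Lu also give each coordinate of $X_2$ its own indicator $R_j$. Entry $j$ of $Z_2$ then uses $R_j$, entry $(j,k)$ of $Q_{22}$ uses $R_jR_k$, and every entry has its own pair of working models. Suppose that each of these indicators is independent of $X_2$ given $(Y,X_1)$, and that each pair contains a correct model. Step 1 of Appendix A.1, the only place where (v) and (vi) enter, then applies entry by entry. Hence Theorem 1 holds for the marginal estimator under (i)–(iii) and (vii).

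## 3. EXAMPLES

Each example below satisfies conditions (i)–(vi) as printed by Li and Lu, yet violates the first conclusion of their theorem. None is used in the proofs.

### 3.1 Irregular Working Models

Let $X_1$ and $\varepsilon$ be standard normal, with $X_1$, $\varepsilon$, and $(Y,R)$ independent. Let $Y\ge1$ and $X_2=1+\sigma(Y)\varepsilon$, so that $m$ is constant. In cases (a) and (b), fit a constant $\pi$ by maximum likelihood, and fit $\psi_1=a+bY$ and $\psi_2=a'+b'Y$ by least squares on the complete cases. Both regression models are correct there. With the subscript cc denoting a complete-case mean, the second coordinate of $\bar z$ is

$$
\bar z_2=\bar x_{2,\rm cc}+\hat b\,(\bar y-\bar y_{\rm cc}).
$$

(a) *The Lipschitz bounds fail.* Take $\sigma=1$, $P(Y>t)=t^{-1/2}$, and $P(R=1\mid Y)=e^{-Y}$. The complete cases have all moments, so $\hat\eta$ is $\sqrt n$-consistent and $\sqrt n\,\hat b$ has a nondegenerate normal limit. However, $\bar y/\sqrt n\ge n^{-3/2}\max_iy_i\to\infty$ in probability. Thus $\hat\Phi_0$ diverges.

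(b) *The rate of $\hat\eta$ fails.* Take $\sigma^2(Y)=Y$, $P(Y>t)=t^{-5/2}$, and $P(R=1\mid Y)=Y/(1+Y)$. Given the responses and indicators, $\hat b$ is centered normal with variance

$$
\sum_ir_i(y_i-\bar y_{\rm cc})^2y_i\Big/\Big\{\sum_ir_i(y_i-\bar y_{\rm cc})^2\Big\}^2.
$$

Since $EY^2<\infty$ and $E(RY^3)=\infty$, $n$ times this variance tends to infinity. Also, $\bar y-\bar y_{\rm cc}$ has a nonzero limit. Thus $\hat\Phi_0$ is not $\sqrt n$-consistent.

(c) *The moment of $Q$ fails.* Take $\sigma$ and $Y$ as in (a), let $R$ be an independent fair coin, and fix $\pi=1/2$, $\psi_1=1$, and $\psi_2=Y$. Then $Q_{22}=2RX_2^2+(1-2R)Y$. By symmetry, $|\sum_i(1-2r_i)y_i|\ge\max_iy_i$ with probability at least $1/2$. Thus $\hat\Phi_2$ is inconsistent.

### 3.2 A One-Sided Tail Condition

Take $c=2$ and no missing values. Let $X\in\{0,1\}$ be a fair coin, and let $K$ be an independent positive integer with $P(K=k)\propto k^{-5/4}$. Put $Y=-(2K+X)$. We may take $m(y)$ to be the distance from $y$ to the even integers, and $M(y)=y$. The right tail condition holds trivially.

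The number of subjects with $K>n^{3/2}$ is of order $n^{5/8}$, and the probability that two of them share a value of $K$ is $O(n^{-1/4})$. When none do, they fill the lowest slices in an order determined by $K$ alone, so about half of these slices contain both values of $X$. If $D$ counts all slices containing both values, then (4) gives $\hat\Phi_1=\bar x-D/n$. Since $\Phi_1=1/2$, it follows that $\sqrt n(\hat\Phi_1-\Phi_1)\to-\infty$ in probability.

## 4. DISCUSSION

The argument is short because of (4) and (5). The bound (5) is deterministic, so the dependence created by the fitted parameters never has to be analyzed. Once those parameters are replaced by their limits, only products of distinct subjects remain. The conditional mean of such a product involves $m$ alone, which is why no smoothness of the conditional covariances is required.

The weighting scheme enters only through (A.1) and (A.2) below, together with the moments of $Z$ and $Q$. Any other substitute for the missing predictors with these properties can be treated in the same way. We have kept $p$ and $c$ fixed, as in the original theorem, and have not considered working models fitted at slower rates.

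## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

**Step 1: The two ordinary averages.** We begin with the standard double robustness calculation (Scharfstein, Rotnitzky, and Robins 1999). Each correction term in (1) is a product of two factors. Given $(Y,X_1)$, the factors are independent by (vi), and one has mean zero by (v). Hence $Z$ and $Q$ have the same conditional means as $X$ and $XX^\top$, and in particular

$$
E(Z\mid Y)=m(Y),\qquad E(Q)=\Phi_2. \tag{A.1}
$$

By (vii) and Markov's inequality,

$$
\|\hat z-z\|_n=O_p(n^{-1/2}),\qquad\frac1n\sum_i\|\hat q_i-q_i\|=O_p(n^{-1/2}). \tag{A.2}
$$

Chebyshev's inequality for the iid averages of the $z_i$ and the $q_i$ now proves part 1 for $k=0,2$.

**Step 2: Three inequalities.** First, bilinearity, (5), and (A.2) give

$$
\|T(\hat z,\hat z)-T(z,z)\|\le\|\hat z-z\|_n\,(\|\hat z\|_n+\|z\|_n)=O_p(n^{-1/2}). \tag{A.3}
$$

Second, condition on $\mathcal Y=(y_1,\dots,y_n)$. The slices are then fixed, and the $z_i$ are independent with means $m_i$. So the matrices $T_h(z,z)$ are conditionally independent with means $T_h(m,m)$. Since $\|T_h(z,z)\|\le c^{-1}\sum_{i\in I_h}\|z_i\|^2$, we get

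$$
E\|T(z,z)-T(m,m)\|^2\le\frac1{H^2}\,E\sum_h\frac1c\sum_{i\in I_h}\|z_i\|^4=\frac{E\|Z\|^4}{H}. \tag{A.4}
$$

Third, let $\ell_h$ be the part of the path length $V_n$ that lies within slice $h$. Then $\|m_i-m_j\|\le\ell_h$ for $i,j\in I_h$, and (3) gives

$$
\Big\|T(m,m)-\frac1n\sum_im_im_i^\top\Big\|\le\frac1{2H}\sum_h\ell_h^2\le\frac{V_n^2}{2H}. \tag{A.5}
$$

Finally, $E\|m(Y)\|^4<\infty$ by (i), so $n^{-1}\sum_im_im_i^\top=\Phi_1+O_p(n^{-1/2})$. In view of (4), part 1 for $k=1$ follows once we show that $V_n=o_p(n^{1/4})$.

**Step 3: The path length.** We separate the center from the tails, as the conditions of Hsing and Carroll (1992) are designed to allow. Fix $\delta>0$, and for large $n$ put

$$
a_n=\delta n^{1/4},\qquad t_n^+=\sup\{t:M(t)\le a_n\},\qquad t_n^-=\inf\{t:M(t)\ge-a_n\}.
$$

Then $t_n^\pm\to\pm\infty$, infinite values being allowed. For $t>t_n^+$ we have $nP(Y>t)\le\delta^{-4}M^4(t)P(Y>t)$. Letting $t\downarrow t_n^+$ and using (iii) gives $nP(Y>t_n^+)\to0$. Likewise $nP(Y<t_n^-)\to0$. The finite fourth moment gives $nP(\|m(Y)\|>a_n)\to0$. Thus, with probability tending to 1, every $y_i$ lies in $[t_n^-,t_n^+]$ and every $\|m_i\|\le a_n$.

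On this event, the sorted responses pass in order through the five sets

$$
\{t_n^-\},\quad(t_n^-,-B_0),\quad[-B_0,B_0],\quad(B_0,t_n^+),\quad\{t_n^+\}.
$$

Steps within a singleton have length zero. Steps within the central interval total $o(n^{1/4})$ by (ii). Within each open interval $|M|\le a_n$, so by (iii) the steps there telescope to at most $2a_n$. At most four steps join different sets, and each has length at most $2a_n$. Hence $V_n\le12\delta n^{1/4}+o(n^{1/4})$. As $\delta$ is arbitrary, $V_n=o_p(n^{1/4})$, and part 1 is proved.

**Step 4: The subspace.** We use the residual argument familiar from Davis and Kahan (1970), assuming $d_0\ge1$. By part 1, $\hat\Sigma$ is positive definite with probability tending to 1, and $\hat A=\hat\Sigma^{-1}\hat\Lambda$ differs from $A=\Sigma^{-1}\Lambda$ by $O_p(n^{-1/2})$. By continuity of eigenvalues, $\hat\lambda_{d_0}$ has a positive limit. Normalize $\hat\Gamma=(\hat\gamma_1,\dots,\hat\gamma_{d_0})$ so that $\hat\Gamma^\top\hat\Sigma\hat\Gamma=I$. Then $\hat\Gamma$ and $(\hat\Gamma^\top\hat\Gamma)^{-1}$ are $O_p(1)$.

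Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto $S$ and $\mathrm{Span}(\hat\Gamma)$. Since $(I-\Pi)A=0$,

$$
(I-\Pi)\hat\gamma_j=\hat\lambda_j^{-1}(I-\Pi)(\hat A-A)\hat\gamma_j=O_p(n^{-1/2}),\qquad j\le d_0.
$$

Therefore $(I-\Pi)\hat\Pi=O_p(n^{-1/2})$. The two projections have equal rank, so $\|\hat\Pi-\Pi\|^2=2\|(I-\Pi)\hat\Pi\|^2=O_p(n^{-1})$.

It remains to recall the argument of Li (1991). Under linearity, $E(X\mid\Gamma^\top X)$ is the best affine predictor of $X$ from $\Gamma^\top X$. Also $m(Y)=E\{E(X\mid\Gamma^\top X)\mid Y\}$, because $Y$ and $X$ are independent given $\Gamma^\top X$. Thus

$$
m(Y)-EX=\Sigma\Gamma(\Gamma^\top\Sigma\Gamma)^{-1}\Gamma^\top\{m(Y)-EX\}.
$$

This gives $S\subseteq S_{Y|X}$, with equality when $d_0=d$. ∎

### A.2 Proof of Theorem 2

Let $O_i$ denote observation $i$, and let $O_{hj}$ be the $j$th observation in slice $h$. Condition (iv) is replaced by the following approximation argument, in the style of Stone (1977).

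**Lemma A.1.** *Let $j_1,\dots,j_r$ be distinct positions in $\{1,\dots,c\}$. Let $f_k\in L^{\alpha_k}$ be real functions of one observation, with $\alpha_k<\infty$ and $\sum_k1/\alpha_k\le1$. Then*

$$
\frac1H\sum_h\prod_kf_k(O_{hj_k})\longrightarrow E\prod_kE(f_k\mid Y)\quad\text{in }L^1.
$$

*Proof.* By Hölder's inequality, both sides have $L^1$ norm at most $c\prod_k\|f_k\|_{L^{\alpha_k}}$. Both are multilinear, so we may approximate the $f_k$ in these norms, uniformly in $n$. Take them first to be bounded. The conditional variance of the left side given $\mathcal Y$ is then $O(1/H)$, so we may replace each $f_k$ by $E(f_k\mid Y)$. Next approximate these by step functions of $y$ with finitely many jumps. Such functions are constant on all but a bounded number of slices. The left side becomes $n^{-1}\sum_i\prod_kf_k(y_i)+O(1/n)$, and the law of large numbers applies. ∎

Put $\Delta=\hat\eta-\eta^*$, and let $\dot z^{(l)}$ be the array of derivatives of the $z_i$ with respect to $\eta_l$ at $\eta^*$. Dominated convergence with envelope $L_1$ gives $\|\hat z-z-\sum_l\Delta_l\dot z^{(l)}\|_n=o_p(n^{-1/2})$. By (5),

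$$
\hat\Phi_1=T(z,z)+\sum_l\Delta_l\{T(\dot z^{(l)},z)+T(z,\dot z^{(l)})\}+o_p(n^{-1/2}).
$$

The terms in braces converge to constants by Lemma A.1. The same expansion, using $L_2$ for $Q$, shows that $\hat\Phi_0$ and $\hat\Phi_2$ are asymptotically linear. Hence any fixed linear combination of the entries of the three errors equals $H^{-1}\sum_h\xi_h+o_p(n^{-1/2})$, where

$$
\xi_h=\mathrm{tr}\{C\,T_h(z,z)\}+\frac1c\sum_{i\in I_h}g(O_i)
$$

for a constant matrix $C$ and a function $g\in L^2$ with $Eg=-\mathrm{tr}(C\Phi_1)$.

Let $\mu_h=E(\xi_h\mid\mathcal Y)$. By (A.5) and Step 3,

$$
U_n=\frac{\sqrt n}H\sum_h\mu_h=n^{-1/2}\sum_i\{m_i^\top Cm_i+E(g\mid Y=y_i)\}+o_p(1).
$$

So $U_n$ has a limit $N(0,v_1)$.

The remainder $W_n=cn^{-1/2}\sum_h(\xi_h-\mu_h)$ is a sum of conditionally independent centered terms. Its conditional variance is $cH^{-1}\sum_h\{E(\xi_h^2\mid\mathcal Y)-\mu_h^2\}$. Expand $\xi_h^2$ and $\mu_h^2$, and merge the factors that belong to the same subject. Since $Z,m\in L^4$ and $g\in L^2$, every resulting product is covered by Lemma A.1. Convergence in $L^1$ is preserved by conditioning, so the conditional variance tends in probability to a constant $v_2$.

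For the Lindeberg condition, put $G_0=\|C\|\|Z\|^2+|g|$ and $G=G_0+E(G_0\mid Y)\in L^2$. Then $|\xi_h-\mu_h|\le\max_{i\in I_h}G(O_i)$. The conditional Lindeberg sum at level $\delta$ therefore has expectation at most $c^2E[G^2\,1\{cG>\delta\sqrt n\}]$, which tends to 0.

Applying the Lindeberg–Feller theorem along almost surely convergent subsequences gives $E(e^{itW_n}\mid\mathcal Y)\to e^{-v_2t^2/2}$ in probability. Since $U_n$ is a function of $\mathcal Y$, the sum $U_n+W_n$ converges in distribution to $N(0,v_1+v_2)$. The Cramér–Wold device completes the proof. ∎

## REFERENCES

Bhattacharya, P. K. (1974), "Convergence of Sample Paths of Normalized Sums of Induced Order Statistics," *The Annals of Statistics*, 2, 1034–1039.

Chatterjee, S. (2021), "A New Coefficient of Correlation," *Journal of the American Statistical Association*, 116, 2009–2022.

Chhaibi, R., Gamboa, F., and Pellegrini, C. (2026), "A Martingale Approach to Fluctuations of Rank Estimators in Sensitivity Analysis," arXiv:2603.22611.

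Cook, R. D. (1998), *Regression Graphics*, New York: Wiley.

Davis, C., and Kahan, W. M. (1970), "The Rotation of Eigenvectors by a Perturbation. III," *SIAM Journal on Numerical Analysis*, 7, 1–46.

Gamboa, F., Gremaud, P., Klein, T., and Lagnoux, A. (2022), "Global Sensitivity Analysis: A Novel Generation of Mighty Estimators Based on Rank Statistics," *Bernoulli*, 28, 2345–2374.

Hsing, T., and Carroll, R. J. (1992), "An Asymptotic Theory for Sliced Inverse Regression," *The Annals of Statistics*, 20, 1040–1061.

Klein, T., and Rochet, P. (2023), "Efficiency of the Averaged Rank-Based Estimator for First Order Sobol Index Inference," arXiv:2306.05842.

Li, K.-C. (1991), "Sliced Inverse Regression for Dimension Reduction," *Journal of the American Statistical Association*, 86, 316–327.

Li, L., and Lu, W. (2008), "Sufficient Dimension Reduction With Missing Predictors," *Journal of the American Statistical Association*, 103, 822–831.

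Li, Y., and Zhu, L.-X. (2007), "Asymptotics for Sliced Average Variance Estimation," *The Annals of Statistics*, 35, 41–69.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed," *Journal of the American Statistical Association*, 89, 846–866.

Scharfstein, D. O., Rotnitzky, A., and Robins, J. M. (1999), "Adjusting for Nonignorable Drop-Out Using Semiparametric Nonresponse Models" (with discussion), *Journal of the American Statistical Association*, 94, 1096–1146.

Stone, C. J. (1977), "Consistent Nonparametric Regression," *The Annals of Statistics*, 5, 595–620.

White, H. (1982), "Maximum Likelihood Estimation of Misspecified Models," *Econometrica*, 50, 1–25.

Yang, X., and Wang, Q. (2019), "Sufficient Dimension Reduction Under Dimension-Reduction-Based Imputation With Predictors Missing at Random," *Statistica Sinica*, 29, 1751–1777.

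Zhu, L.-P., Wang, T., and Zhu, L.-X. (2012), "Sufficient Dimension Reduction in Regressions With Missing Predictors," *Statistica Sinica*, 22, 1611–1637.

Zhu, L.-X., and Ng, K. W. (1995), "Asymptotics of Sliced Inverse Regression," *Statistica Sinica*, 5, 727–736.
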